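\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\epsmach}{\epsilon_{\mathrm{mach}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{A direct proof of forward stability for the invariant $J_2$\\ of $3 \times 3$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Closed-form eigenvalue formulas for $3 \times 3$ matrices need the deviatoric invariant $J_2$,
    whose evaluation is prone to cancellation near multiples of the identity. Habera and Zilian proved,
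    by backward error analysis and a perturbation argument, that evaluating $J_2$ from diagonal
    differences is forward stable. This note proves their theorem in one step: the algorithm adds six
    terms whose absolute values sum to at most $\frac12 \norm{\dev(\mathbf A)}_F^2$. For every real
    floating-point matrix $\mathbf A$, in the standard rounding model with unit roundoff
    $\epsmach \le 1/16$ and without underflow or overflow, the error is therefore at most
    $4 \epsmach \norm{\dev(\mathbf A)}_F^2 / (1 - 8 \epsmach)$, with no remainder term. Their relative
    error bound for diagonalizable matrices with real spectrum and their two backward stability results
    follow as short corollaries.
\end{abstract}

\noindent\textbf{Keywords:} $3 \times 3$ matrices, matrix invariants, numerical stability, forward error

\section{Introduction and motivation}

For $\mathbf A \in \mathbb R^{3 \times 3}$, write
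$\dev(\mathbf A) = \mathbf A - \frac13 \tr(\mathbf A) \mathbf I$ and
\begin{equation}
    I_1 = \tr(\mathbf A), \qquad
    J_2 = \tfrac12 \tr\bigl(\dev(\mathbf A)^2\bigr), \qquad
    J_3 = \det(\dev(\mathbf A)).
\end{equation}
If the spectrum is real and $J_2 > 0$, these invariants determine the eigenvalues through the
trigonometric solution of the cubic (see \citet{Smith1961}),
\begin{equation}
    \lambda_k = \frac{I_1}{3} + 2 \sqrt{\frac{J_2}{3}} \cos \frac{\varphi + 2 \pi k}{3},
    \qquad \cos \varphi = \frac{3 \sqrt 3 \, J_3}{2 J_2^{3/2}}, \qquad k \in \{1, 2, 3\}.
\end{equation}
Near a multiple of the identity, $J_2$ is much smaller than $\norm{\mathbf A}^2$, and a rounding error
of size $\norm{\mathbf A}^2 \epsmach$ can destroy all of its digits. A useful error bound has to scale
with the deviatoric part alone.

To avoid this loss, \citet{Habera2021} and \citet{Harari2023} expressed $J_2$ through differences of
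diagonal entries. \citet{Habera2026} then analyzed the resulting algorithm for arbitrary real matrices.
The main theorem proved there, \citep[Theorem~3]{Habera2026}, is the estimate
\begin{equation}
    \abs{\fl(J_2) - J_2} \le C \norm{\dev(\mathbf A)}^2 \epsmach + \mathcal O(\epsmach^2)
    \label{eq:original}
\end{equation}
with a moderate constant $C$. Their proof, the only earlier one known to us, has four stages. It
computes the Jacobian of $J_2$, converts the rounding errors into a perturbation $\delta \mathbf A$ of
the input, expands $J_2(\mathbf A + \delta \mathbf A)$ to first order, and uses the special form of
$\delta \mathbf A$ to bound its deviatoric part. The last stage is needed because a componentwise small
perturbation can be large relative to $\dev(\mathbf A)$.

The present proof needs none of these stages. We start from the same count of rounding errors as
\citep[Eq.~(32)]{Habera2026} and apply the triangle inequality to it at once, as in the textbook
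analysis of an inner product \citep[\S 3.1]{Higham2002}. The technique is standard. Our contribution is
the observation that it already gives \eqref{eq:original} for all real matrices, symmetric or not, with
an explicit constant and no remainder (Theorem~\ref{thm:forward}). For symmetric matrices, the argument
is an instance of the ``no inaccurate cancellation'' principle described by \citet{Demmel2008}.
Backward stability, from which \citep{Habera2026} derives the theorem, becomes a consequence of the
forward bound (Corollary~\ref{cor:backward}).

\section{Numerical stability}
\label{sec:model}

The following assumptions apply to all results below. The entries $A_{ij}$, $i, j \in \{0, 1, 2\}$, are
floating-point numbers, and errors are measured against the exact invariant of this stored matrix, as in
\citep{Habera2026}. No underflow or overflow occurs, so that
\begin{equation}
    \fl(x \mathbin{\mathrm{op}} y) = (x \mathbin{\mathrm{op}} y)(1 + \delta), \qquad
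    \abs{\delta} \le \epsmach, \qquad \mathrm{op} \in \{+, -, \times, /\}.
\end{equation}
Rounding a constant also introduces one factor $1 + \delta$. We assume $\epsmach \le 1/16$; in IEEE
double precision, $\epsmach = 2^{-53}$.

A product of at most $n$ factors $1 + \delta$, with $n \epsmach < 1$, equals $1 + \theta$ for some
\begin{equation}
    \abs{\theta} \le \gamma_n = \frac{n \epsmach}{1 - n \epsmach},
    \label{eq:gamma}
\end{equation}
see \citep[Lemma~3.1]{Higham2002}. We only use $n = 8$, for which $\gamma_8 \le 1$. The Frobenius and
spectral norms are denoted by $\norm{\cdot}_F$ and $\norm{\cdot}_2$.

\section{Invariant $J_2$}

Algorithm~\ref{alg:J2} is the method of \citep[Algorithm~2]{Habera2026}, and $\fl(J_2)$ denotes its
output. The sums for $p$ and $q$ may be evaluated in any order. The factor $\frac16$ may be applied by
dividing by $6$ or by multiplying by $\fl(1/6)$.

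\begin{algorithm}[H]
    \caption{Computing $J_2$ from diagonal differences}
    \label{alg:J2}
    \begin{algorithmic}
        \Require $\mathbf A \in \mathbb R^{3 \times 3}$
        \State $d_0 = A_{00} - A_{11}$, \ $d_1 = A_{00} - A_{22}$, \ $d_2 = A_{11} - A_{22}$
        \State $p = A_{01} A_{10} + A_{02} A_{20} + A_{12} A_{21}$
        \State $q = \frac16 (d_0^2 + d_1^2 + d_2^2)$
        \State \Return $q + p$
    \end{algorithmic}
\end{algorithm}

Below, $d_k$, $p$ and $q$ stand for the exact values. The expression $q + p$ has six terms, and the sum
of their absolute values is
\begin{equation}
    m = q + \sum_{i < j} \abs{A_{ij} A_{ji}}.
\end{equation}

\begin{theorem}
    \label{thm:forward}
    Under the assumptions of Section~\ref{sec:model}, for every real $3 \times 3$ floating-point matrix
    $\mathbf A$, the output of Algorithm~\ref{alg:J2} satisfies
    \begin{equation}
        \abs{\fl(J_2) - J_2} \le \gamma_8 \, m \le \tfrac12 \gamma_8 \norm{\dev(\mathbf A)}_F^2.
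        \label{eq:forward}
    \end{equation}
\end{theorem}

\begin{proof}
    The matrix $\mathbf S = \dev(\mathbf A)$ has trace zero and the same diagonal differences and
    off-diagonal entries as $\mathbf A$. Thus
    $6 q = 3 \sum_i S_{ii}^2 - (\sum_i S_{ii})^2 = 3 \sum_i S_{ii}^2$, and
    \begin{equation}
        q + p = \frac12 \sum_{i, j} S_{ij} S_{ji} = J_2, \qquad
        m = \frac12 \sum_{i, j} \abs{S_{ij} S_{ji}} \le \frac12 \norm{\mathbf S}_F^2,
        \label{eq:terms}
    \end{equation}
    by $2 \abs{xy} \le x^2 + y^2$.

    In floating-point arithmetic, each term $d_k^2 / 6$ acquires at most eight factors $1 + \delta$:
    two from the subtraction (its result is squared), one from the squaring, at most two from the factor
    $\frac16$, and at most three from additions. Each term $A_{ij} A_{ji}$ acquires at most four: one
    from the product and at most three from additions. By \eqref{eq:gamma}, each of the six terms
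    changes by at most $\gamma_8$ times its absolute value, so their sum changes by at most
    $\gamma_8 m$.
\end{proof}

Since $\frac12 \gamma_8 = 4 \epsmach + \mathcal O(\epsmach^2)$, this proves \eqref{eq:original} with
$C = 4$ in the Frobenius norm. Equivalence of norms gives it in any other fixed norm, for example with
$C = 12$ in the spectral norm. The next statement contains the accuracy result
\citep[Corollary~5]{Habera2026}.

\begin{corollary}
    \label{cor:accuracy}
    In the setting of Theorem~\ref{thm:forward}, let $\mathbf A = \mathbf U \mathbf D \mathbf U^{-1}$
    with $\mathbf D$ real and diagonal, and put
    $\kappa_2 = \norm{\mathbf U}_2 \norm{\mathbf U^{-1}}_2$. Then
    \begin{equation}
        \abs{\fl(J_2) - J_2} \le \gamma_8 \, \kappa_2^2 \, J_2.
        \label{eq:accuracy}
    \end{equation}
    Moreover, $\abs{\fl(J_2) - J_2} \le \gamma_8 J_2$ whenever $A_{ij} A_{ji} \ge 0$ for all $i < j$,
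    whether or not $\mathbf A$ is diagonalizable. This includes all symmetric matrices.
\end{corollary}

\begin{proof}
    From $\dev(\mathbf A) = \mathbf U \dev(\mathbf D) \mathbf U^{-1}$ and
    $\norm{\mathbf X \mathbf Y \mathbf Z}_F \le \norm{\mathbf X}_2 \norm{\mathbf Y}_F \norm{\mathbf Z}_2$
    we get
    \begin{equation}
        \norm{\dev(\mathbf A)}_F^2 \le \kappa_2^2 \norm{\dev(\mathbf D)}_F^2
        = \kappa_2^2 \tr\bigl(\dev(\mathbf D)^2\bigr) = 2 \kappa_2^2 J_2.
    \end{equation}
    Inserting this into \eqref{eq:forward} gives \eqref{eq:accuracy}. If all products $A_{ij} A_{ji}$
    are nonnegative, then $m = J_2$.
\end{proof}

\emph{Remark (backward stability).}
Habera and Zilian also prove backward stability in two senses: componentwise, and relative to the
deviatoric part \citep[Lemma~2, Corollary~6]{Habera2026}. Neither was needed above, but both can be read
off from the first inequality in \eqref{eq:forward}. We borrow from them the idea of scaling the whole
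diagonal by one factor. The choice of signs is the one familiar from the theorem of
\citet{Oettli1964} on linear systems.

\begin{corollary}
    \label{cor:backward}
    In the setting of Theorem~\ref{thm:forward}, there is a real matrix $\delta \mathbf A$ such that
    $\fl(J_2) = J_2(\mathbf A + \delta \mathbf A)$ and, for all $i, j$,
    \begin{equation}
        \abs{\delta A_{ij}} \le \rho \abs{A_{ij}}, \qquad
        \abs{\dev(\delta \mathbf A)_{ij}} \le \rho \abs{\dev(\mathbf A)_{ij}}, \qquad
        \text{where} \quad \rho = \frac{4 \epsmach}{1 - 12 \epsmach}.
    \end{equation}
    In particular, $\norm{\dev(\delta \mathbf A)}_F \le \rho \norm{\dev(\mathbf A)}_F$.
\end{corollary}

\begin{proof}
    By \eqref{eq:forward}, $\fl(J_2) = J_2 + \eta m$ for some $\abs{\eta} \le \gamma_8 \le 1$. Let
    $s_{ii} = 1$ and $s_{ij} = \sign(A_{ij} A_{ji})$ for $i \ne j$, and set
    \begin{equation}
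        \delta A_{ij} = c_{ij} A_{ij}, \qquad c_{ij} = \sqrt{1 + s_{ij} \eta} - 1.
    \end{equation}
    Passing from $\mathbf A$ to $\mathbf A + \delta \mathbf A$ adds $\eta q$ to $q$ and
    $\eta \abs{A_{ij} A_{ji}}$ to each off-diagonal product. Hence
    $J_2(\mathbf A + \delta \mathbf A) = J_2 + \eta m = \fl(J_2)$. The three $c_{ii}$ are equal, so
    $\dev(\delta \mathbf A)_{ij} = c_{ij} \dev(\mathbf A)_{ij}$ for all $i, j$. Finally,
    $\sqrt{1 + s_{ij} \eta} \ge 1 - \gamma_8$ yields
    \begin{equation}
        \abs{c_{ij}} = \frac{\abs{s_{ij} \eta}}{1 + \sqrt{1 + s_{ij} \eta}}
        \le \frac{\gamma_8}{2 - \gamma_8} = \rho. \qedhere
    \end{equation}
\end{proof}

\emph{Remark (why diagonal differences work).}
By \eqref{eq:terms}, $J_2$ is half the inner product of $\mathbf S$ with its transpose, and $\gamma_8 m$
has the form of the usual error bound for that inner product. Algorithm~\ref{alg:J2} thus behaves as if
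$\mathbf S$ were known exactly, although it never forms $\mathbf S$ or the trace. The differences $d_k$
are taken between input data, so each has a small relative error however close the diagonal entries are.
In particular, \eqref{eq:forward} gives $\fl(J_2) = 0$ for every multiple of the identity, with no
separate study of second-order terms.

\section{Conclusion}

In the standard rounding model, the forward stability theorem of Habera and Zilian follows from a count
of roundings and the inequality $2 \abs{xy} \le x^2 + y^2$. The same estimate yields their relative error
bound for diagonalizable matrices with real spectrum and both of their backward stability results, all
with explicit constants. We have treated only $J_2$. The stability of their algorithms for $J_3$, the
discriminant and the eigenvalues, which \citep{Habera2026} observes experimentally for well-conditioned
eigenbases and leaves unproved, is not addressed here.

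\end{document}
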